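\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[The cost of stable dividends]{The cost of stable dividends and the limits of affine bounds in the L{\o}kka-Zervos problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{MFRS} solved the Brownian problem of dividends and capital injections when the dividend rate is bounded by $Kx+S$. They observed numerically that its value quickly approaches that of the singular problem, and that the border between bailout and ruin in the $(K,S)$-plane is nearly a line. We find the limits of both observations. Let the initial surplus lie strictly between zero and the singular barrier. Among all absolutely continuous strategies whose dividend rate has discounted second moment at most $M$, we prove that the smallest loss of value is asymptotic, as $M\to\infty$, to an explicit multiple of $M^{-2}$ given by the Airy function. In this limit and at equal second moment, threshold strategies with a nondecreasing concave bound, affine or not, lose at least $1.509$ times as much. A rate that grows linearly from zero at the threshold loses less than $1.018$ times as much. We also prove that the border, whenever it exists, is strictly convex, that the optimal threshold is constant along it, and that its slope varies by a factor smaller than $2$, which is best possible.
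\end{abstract}

\maketitle

\section{Introduction}

Barrier strategies maximize dividends in a Brownian model, but they pay on a set of times of measure zero. \cite{MFRS} require absolutely continuous (AC) dividends, at a rate of at most $Kx+S$ when the surplus is $x$, and they allow capital injections and a penalty at ruin. After solving this problem, they make two numerical observations. First, for large $K$ or $S$, shareholders obtain nearly the singular value from a mean-reverting strategy, a type of strategy designed to make dividends stable (their Section~4.2). Second, the pairs $(K,S)$ for which bailout and ruin are equally good seem to lie close to a line (their Section~4.3).

This paper asks how far these observations can be pushed. We prove a sharp lower bound on the value that \emph{any} AC strategy must give up for stability, measured by the second moment of its dividend rate, and we compute the factor by which affine bounds miss it. We then determine the shape of the apparent line.

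\subsection{Related literature}

In the singular problem, \cite{LZ} showed that one should either never inject capital or always prevent ruin. Constant bounds on the dividend rate go back to \cite{JS} and \cite{AT}, whose explicit formulas exhibit the convergence to the singular value. Mean-reverting dividends were proposed by \cite{AW}. Linear and concave bounds were then treated by \cite{RS} and \cite{LR}. The dichotomy was proved for concave bounds by \cite{RRS}, and it has been extended to general diffusions by \cite{GMRR}. These papers optimize under a given bound, and do not ask whether a bound is an efficient way to obtain stability. Closer to that question, \cite{AFS} derive affine dividends from a linear-quadratic criterion and compute what their strategy loses against a barrier. We know of no earlier lower bound of this kind that covers all AC dividend strategies, and of no earlier theorem on the shape of the border.

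Three ingredients come from elsewhere. The profile $-\Ai'/\Ai$ was found by \cite{Rej}, through formal matched asymptotics, as the trading speed near a no-trade band under small quadratic costs; see also \cite{LMW}. Here it is turned into an exact global supersolution. Measuring suboptimality by integrating the residual of an HJB equation against an occupation density is an idea used by \cite{EK}. Finally, we use a known Tur\'an inequality for parabolic cylinder functions; see \cite{Koch} and the references there.

\subsection{Contributions}

Let $-\alpha=-1.01879\ldots$ be the largest zero of $\Ai'$, and set
\[
\kappa=\frac{16\alpha^6}{27}=0.6626\ldots
\]
In the first three items below, the initial surplus lies in $(0,b^*)$, where $b^*$ is the singular barrier, and the results are asymptotic as the loss tends to zero. We are able to:
\begin{itemize}
\item bound from below the loss of every AC strategy in terms of the second moment of its dividend rate, and construct strategies attaining the bound (see Theorem~\ref{thm:main});
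\item show that threshold strategies with a nondecreasing concave bound miss it by a factor of at least $1/\kappa=1.509\ldots$, whereas a rate of the form $K(x-b)^+$ misses it by the factor $1.017\ldots$ (see Theorems~\ref{thm:main} and~\ref{thm:concave});
\item prove that the optimal strategies of \cite{MFRS} have exactly the factor $1/\kappa$, and find their loss, which is of order $(Kb^*+S)^{-2}$ (see Theorem~\ref{thm:concave});
\item prove that the border between bailout and ruin, when there is one, is a strictly convex curve on which the optimal threshold is constant, and obtain the best universal bound on the variation of its slope (see Theorem~\ref{thm:curve}).
\end{itemize}

\subsection{Formulation of the main optimization problem}

Fix $\mu,\sigma,q>0$, $\beta>1$ and $P\geq0$. Write $a=\sigma^2/2$ and $\cA f=af''+\mu f'$. Let $B$ be a Brownian motion on a filtered probability space satisfying the usual conditions. A strategy $\xi=(\ell,G)$ consists of a progressively measurable, locally integrable dividend rate $\ell\geq0$ and an adapted, nondecreasing, c\`adl\`ag injection process $G$, with $G_{0-}=0$ and $\E\int_{[0,\infty)}\e^{-qt}\diff G_t<\infty$. No upper bound is imposed on $\ell$. The surplus and the ruin time are
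\[
X_t=x+\int_0^t(\mu-\ell_s)\diff s+\sigma B_t+G_t,\qquad \tau=\inf\{t\geq0: X_t<0\}.
\]
The performance of $\xi$ and the discounted second moment of its dividend rate are
\[
J(x;\xi)=\E_x\left[\int_{[0,\tau]}\e^{-qt}(\ell_t\diff t-\beta\diff G_t)-P\e^{-q\tau}\right],\qquad
Q(\xi)=\E_x\left[\int_0^\tau\e^{-qt}\ell_t^2\diff t\right].
\]
Thus $qQ$ is the second moment of the rate observed at an independent exponential time of parameter $q$. The choice of $Q$ as a measure of instability is ours; other moments are discussed in Remark~\ref{rem:moments}.

Let $h$ be the value function when singular dividends are allowed, and let $b^*$ be the optimal barrier. Both are recalled in Section~\ref{sec:prelim}. \emph{Except in Section~\ref{sec:curve}, the initial surplus $x\in(0,b^*)$ is fixed.} We study the loss and its infimum over all strategies,
\[
L(\xi)=h(x)-J(x;\xi),\qquad L^*(M)=\inf\{L(\xi): Q(\xi)\leq M\}.
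\]
Let $D$ be the expected present value of the dividends of the optimal singular strategy (the one without injections, in case of a tie), and let
\[
\Gamma=\tfrac14\,q\sigma^2D^3 .
\]
The main result says that $L^*(M)\sim\kappa\Gamma/M^2$ as $M\to\infty$, while concave bounds cannot do better than $\Gamma/M^2$.

Section~\ref{sec:prelim} collects what we need about the singular and affine problems. The lower bound and its sharpness are proved in Section~\ref{sec:main}. Section~\ref{sec:sens} deals with the dependence on $K$ and $S$. Facts about special functions are proved in Appendix~\ref{app}.

\section{Two reference problems}\label{sec:prelim}

Let $r:[0,\infty)\to[0,\infty)$ be nondecreasing, with at most linear growth. The \emph{feedback strategy} with rate $r$ pays $\ell_t=r(X_t)$. It has \emph{type $d$} if $G\equiv0$, and \emph{type $c$} if $G$ reflects $X$ at zero. In both cases there is a unique strong solution, since Girsanov's theorem gives weak existence and the drift is nonincreasing. Until ruin, $X$ is dominated by a reflected Brownian motion with drift $\mu$, which gives the integrability used below. A \emph{threshold strategy with bound $F$} is a feedback strategy with $r(y)=F(y)\ind_{y\geq b}$ for some $b\geq0$.

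\subsection{The affine problem}

For $K,S\geq0$, not both zero, let $V_{K,S}$ be the supremum of $J$ under the constraint $\ell_t\leq KX_t+S$. Let $V_d$ and $V_c$ be the suprema when, in addition, $G\equiv0$ or $X\geq0$, respectively. We use the following results of \citet[Theorem~2.2, Proposition~3.6 and Theorem~3.9]{MFRS}; see also \cite{RRS}.

\begin{theorem}\label{thm:known}
The value $V_{K,S}$ is attained by a threshold strategy with bound $Ky+S$. The nondecreasing function $V_c$ is a concave $C^2$ solution of
\begin{equation}\label{HJB}
(\cA-q)f(y)+(Ky+S)(1-f'(y))^+=0,\qquad y>0,
\end{equation}
with derivative $\beta$ at zero and $1$ at its optimal threshold. Moreover, $V_{K,S}=V_c$ if and only if $V_c(0)\geq-P$, and $V_d=V_c$ if and only if $V_c(0)=-P$.
\end{theorem}

\subsection{The singular problem}

Let $\rho>0$ and $-\theta<0$ be the roots of $az^2+\mu z=q$. The functions
\[
\psi_d(y)=\e^{\rho y}-\e^{-\theta y},\qquad \psi_c(y)=\theta\e^{\rho y}+\rho\e^{-\theta y}
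\]
solve $(\cA-q)f=0$, with $\psi_d(0)=0$ and $\psi_c'(0)=0$. For $m\geq0$, let $\phi_m$ be the solution on $\reals$ with
\[
\phi_m(0)=\mu/q-m,\qquad\phi_m'(0)=1,\qquad\text{and hence}\qquad\phi_m''(0)=-qm/a .
\]
The identity
\begin{equation}\label{eq:phi}
(\e^{\mu y/a}\phi_m'')'=(q/a)\,\e^{\mu y/a}\phi_m'
\end{equation}
shows that $\phi_m'>1$ and $\phi_m''<0$ on $(-\infty,0)$, that $\phi_m'(-\infty)=\infty$, and that $\phi_0'\geq1$ on $\reals$. For $0\leq m<\mu/q$, we can therefore define $b_d(m),b_c(m)>0$ by
\[
\phi_m(-b_d(m))=-P,\qquad\phi_m'(-b_c(m))=\beta .
\]
Put $b(m)=\min\{b_d(m),b_c(m)\}$ and $h_m(y)=\phi_m(y-b(m))$. Then
\begin{equation}\label{eq:hm}
h_m(0)\geq-P\qquad\text{and}\qquad1\leq h_m'\leq\beta\quad\text{on }[0,b(m)].
\end{equation}

The singular barrier is $b^*=b(0)$, and $h$ is the function $h_0$ on $[0,b^*]$, continued with slope one. This is the solution of \cite{LZ} when $P=0$. Their verification applies to any $P\geq0$, because $h$ is $C^2$, satisfies~\eqref{eq:hm}, and has $(\cA-q)h=-q(y-b^*)^+$. The optimal type is $i^*=d$ if $b_d(0)\leq b_c(0)$, and $i^*=c$ otherwise. Finally,
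\[
D=D_{i^*},\qquad\text{where}\quad D_i=\psi_i(x)/\psi_i'(b^*).
\]
Note that $D_d<D_c$. Indeed, $\psi_c/\psi_c'(b^*)-\psi_d/\psi_d'(b^*)$ has zero derivative at $b^*$ and is positive at zero, so it is a positive multiple of $\psi_c(\cdot-b^*)$.

\begin{lemma}\label{lem:taylor}
As $m\downarrow0$, we have $h(x)-h_m(x)=\dfrac{qD}{2a}m^2+O(m^3)$.
\end{lemma}

\begin{proof}
For $i\in\{d,c\}$, let $h^i_m=\phi_m(\cdot-b_i(m))$. Since $h_0^i$ and $h_m^i$ satisfy the same condition at zero, $h_0^i-h_m^i=k\psi_i$ for some $k=k(m)$. By the implicit function theorem, $t:=b_i(m)-b_i(0)=O(m)$. Take the first two derivatives at $b_i(m)$, and use $\phi_0''(0)=0$ and $\phi_0'''(0)=q/a$:
\[
k\psi_i'(b_i(m))=\frac{qt^2}{2a}+O(|t|^3),\qquad k\psi_i''(b_i(m))=\frac{q(t+m)}{a}+O(t^2).
\]
The first equation gives $k=O(m^2)$, and the second then gives $t=-m+O(m^2)$. Hence
\[
h_0^i(x)-h_m^i(x)=\frac{q\,\psi_i(x)}{2a\,\psi_i'(b_i(0))}\,m^2+O(m^3).
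\]
For small $m>0$ we have $x<b(m)$, so $h_m(x)=\max_ih_m^i(x)$. The maximum is attained at $i^*$: by continuity if $b_d(0)\neq b_c(0)$, and because $D_d<D_c$ otherwise.
\end{proof}

\begin{lemma}\label{lem:loss}
Let $\xi$ be a feedback strategy of type $i$. If $b_i(0)=b^*$, then
\begin{equation}\label{eq:loss}
L(\xi)=\E_x\left[\int_0^\tau\e^{-qt}\Big(q(X_t-b^*)^++\ell_t\,(h'(X_t)-1)\Big)\diff t\right].
\end{equation}
Otherwise, $L(\xi)\geq\phi_0(x-b^*)-\phi_0(x-b_i(0))>0$.
\end{lemma}

\begin{proof}
Let $f$ be $\phi_0(\cdot-b_i(0))$ on $[0,b_i(0)]$, continued with slope one. Then $f\in C^2$, $f'\geq1$ and $(\cA-q)f=-q(y-b_i(0))^+$. Also, $f(0)=-P$ if $i=d$, and $f'(0)=\beta$ if $i=c$. By It\^o's formula, $f(x)-J(x;\xi)$ equals the right-hand side of~\eqref{eq:loss} with $(f,b_i(0))$ in place of $(h,b^*)$. This quantity is nonnegative, and both claims follow.
\end{proof}

\section{Solution to the main optimization problem}\label{sec:main}

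We first prove an inequality that holds for every strategy. We then compute $L$ and $Q$ for feedback strategies that act in a thin layer around $b^*$, and combine the two results.

\subsection{An inequality for all strategies}

For $z\geq0$, define
\[
A(z)=\frac{\Ai(z-\alpha)}{\Ai(-\alpha)},\qquad U(z)=-\frac{A'(z)}{A(z)} .
\]
It is shown in Appendix~\ref{app} that
\begin{equation}\label{eq:U}
U(0)=0,\qquad U'=U^2-z+\alpha,\qquad0\leq U'\leq\alpha .
\end{equation}
The key step is to evaluate $U$ at the value of the firm rather than at its surplus. The error in the HJB equation then has a sign on the whole half-line.

\begin{proposition}\label{prop:super}
Let $0<m<\mu/q$ be such that $x\leq b(m)$. Every strategy $\xi$ satisfies
\[
J(x;\xi)\leq h_m(x)+\lambda Q(\xi),\qquad\text{where}\quad\lambda=\frac{qm^3}{4a^2\alpha^3}.
\]
\end{proposition}

\begin{proof}
Let $\delta=m/\alpha$ and $v(s)=(q\delta^2/a)\,U(s/\delta)$. By~\eqref{eq:U},
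\begin{equation}\label{eq:v}
v(0)=0,\qquad av'(s)=\frac{v(s)^2}{4\lambda}-q(s-m),\qquad0\leq av'\leq qm<\mu .
\end{equation}
Let $s(\cdot)$ solve $s'=1-v(s)$ on $[b(m),\infty)$, with $s(b(m))=0$. As $v$ is Lipschitz, the solution is global and never reaches a zero of $1-v$, so $0<s'\leq1$. Define
\[
f=h_m\quad\text{on }[0,b(m)],\qquad f=\mu/q-m+s\quad\text{on }[b(m),\infty).
\]
Since $v'(0)=qm/a$, the function $f$ is $C^2$. By~\eqref{eq:hm}, $f\geq-P$ and $0<f'\leq\beta$.

On $[b(m),\infty)$ we have $f'=1-v$ and $f''=-v'(1-v)$, where $v$ and $v'$ are evaluated at $s(y)$. Thus, for every $l\geq0$,
\begin{align*}
(\cA-q)f+l(1-f')-\lambda l^2&\leq-av'(1-v)-\mu v-q(s-m)+\frac{v^2}{4\lambda}\\
&=v\,(av'-\mu)\leq0,
\end{align*}
by~\eqref{eq:v}. The left-hand side is also nonpositive on $[0,b(m)]$, where $(\cA-q)f=0$ and $f'\geq1$.

We may assume that $Q(\xi)<\infty$. Apply It\^o's formula to $\e^{-qt}f(X_t)$. The stochastic integral is a martingale, and injections raise $f(X)$ by at most $\beta\,\diff G$. Hence, for $T<\infty$,
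\[
\E_x\left[\int_{[0,T\wedge\tau]}\e^{-qt}\big((\ell_t-\lambda\ell_t^2)\diff t-\beta\diff G_t\big)+\e^{-q(T\wedge\tau)}f(X_{T\wedge\tau})\right]\leq f(x).
\]
Here $X_{T\wedge\tau}\geq0$, because $X$ has no downward jumps. Use $f\geq-P$ and let $T\to\infty$.
\end{proof}

\subsection{Feedback strategies near the barrier}

Let $g_n:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $g_n(z)\leq C(1+z)$. Suppose that $g_n\to g\not\equiv0$ locally uniformly. Let $Z$ be a random variable with hazard rate $g$, that is,
\[
\p(Z>z)=\exp\left(-\int_0^zg(t)\diff t\right).
\]
The next lemma says that a steep payout rule loses as much as a barrier placed at a random level.

\begin{lemma}\label{lem:layer}
Let $i$ be such that $b_i(0)=b^*$. Let $b_n\to b^*$ and $0<\delta_n\to0$, and let $\xi_n$ be the feedback strategy of type $i$ with rate
\[
r_n(y)=\frac a{\delta_n}\,g_n\Big(\frac{y-b_n}{\delta_n}\Big)\ind_{y\geq b_n}.
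\]
Then
\[
Q(\xi_n)\sim\frac{aD_i}{\delta_n}\,\E[g(Z)],\qquad L(\xi_n)\sim\frac{qD_i}{2a}\,\E\big[(b_n+\delta_nZ-b^*)^2\big].
\]
\end{lemma}

\begin{proof}
Take $n$ large, so that $x<b_n$. Put $\omega_n(y)=\exp\big(a^{-1}\int_{b_n}^y(\mu-r_n)\big)$. For $z\geq0$,
\[
\omega_n(b_n+\delta_nz)=\exp\left(\frac{\mu\delta_nz}a-\int_0^zg_n\right)\longrightarrow\p(Z>z).
\]
The convergence is locally uniform. As $g_n$ is nondecreasing and $g\not\equiv0$, the left-hand side is at most $C'\e^{-z/C'}$ for some $C'$ and all large $n$.

Let $\varphi_n$ be the positive decreasing $C^1$ solution of $(a\omega_n\varphi_n')'=q\omega_n\varphi_n$ with $\varphi_n(b_n)=1$. The function $\omega_n\varphi_n'$ is negative and increasing. Its limit at infinity is zero, since $\varphi_n$ is bounded and $1/\omega_n$ is not integrable. Therefore
\[
-a\omega_n(y)\varphi_n'(y)=q\int_y^\infty\omega_n\varphi_n .
\]
It follows that $\varphi_n'(b_n+\delta_nz)=O(\delta_n)$ and $\varphi_n(b_n+\delta_nz)\to1$, locally uniformly in $z\geq0$.

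By the Green function formula for a diffusion \citep[Chapter~II]{BS}, the measure $\E_x\int_0^\tau\e^{-qt}\ind_{X_t\in\diff y}\,\diff t$ has the density
\[
p_n(y)=\frac{\psi_i(x)\,\varphi_n(y)\,\omega_n(y)}{a\big(\psi_i'(b_n)-\psi_i(b_n)\varphi_n'(b_n)\big)},\qquad y\geq x .
\]
Consequently,
\begin{equation}\label{eq:density}
p_n(b_n+\delta_nz)\longrightarrow(D_i/a)\,\p(Z>z),\qquad z\geq0,
\end{equation}
with an exponentially decaying dominating function. Below $b_n$, the function $\varphi_n$ solves $(\cA-q)\varphi=0$, with Cauchy data at $b_n$ tending to $(1,0)$. So $p_n\to D_i/a$ uniformly on $[b^*,b_n]$, along those $n$ for which $b_n>b^*$.

By dominated convergence,
\[
\delta_nQ(\xi_n)=a^2\int_0^\infty g_n(z)^2p_n(b_n+\delta_nz)\diff z\longrightarrow aD_i\int_0^\infty g(z)^2\,\p(Z>z)\diff z=aD_i\E[g(Z)].
\]
Next, put $Z_n=b_n+\delta_nZ-b^*$ and $\eta_n=\delta_n+|b_n-b^*|$. The first term in~\eqref{eq:loss} is
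\[
q\int_0^\infty t\,p_n(b^*+t)\diff t=\frac{qD_i}a\int_0^\infty t\,\p(Z_n>t)\diff t+o(\eta_n^2)=\frac{qD_i}{2a}\E[(Z_n^+)^2]+o(\eta_n^2).
\]
We have $h'(b^*+t)-1=\frac q{2a}(t^-)^2+O((t^-)^3)$, and $Z$ has density $g(z)\p(Z>z)$. By~\eqref{eq:density}, the second term in~\eqref{eq:loss} is thus
\[
a\int_0^\infty g_n(z)\big(h'(b_n+\delta_nz)-1\big)p_n(b_n+\delta_nz)\diff z=\frac{qD_i}{2a}\E[(Z_n^-)^2]+o(\eta_n^2).
\]
Finally, $\E[Z_n^2]=\delta_n^2\Var Z+(b_n-b^*+\delta_n\E Z)^2$ is at least a positive constant times $\eta_n^2$, so the errors are negligible.
\end{proof}

In particular, if $i=i^*$ and $b_n=b^*-\delta_n\E Z$, then
\begin{equation}\label{eq:product}
L(\xi_n)\,Q(\xi_n)^2\longrightarrow\Gamma\,\E[g(Z)]^2\,\Var Z .
\end{equation}

\subsection{The sharp lower bound}

\begin{theorem}\label{thm:main}
Let $0<x<b^*$. Then $L^*(M)\sim\kappa\Gamma/M^2$ as $M\to\infty$. More precisely:
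\begin{enumerate}
\item There are constants $C$ and $M_0$, depending only on $x,\mu,\sigma,q,\beta,P$, such that for $M\geq M_0$, every strategy with $Q(\xi)\leq M$ satisfies
\[
L(\xi)\geq\frac{\kappa\Gamma}{M^2}-\frac C{M^3}.
\]
\item As $\delta\downarrow0$, the feedback strategies of type $i^*$ with rate
\[
r(y)=\frac{\sigma^2}\delta\,U\left(\Big(\alpha+\frac{y-b^*}\delta\Big)^+\right)
\]
satisfy $Q\sim4a\alpha^2D/(3\delta)$ and $LQ^2\to\kappa\Gamma$.
\item As $K\to\infty$, the feedback strategies of type $i^*$ with rate
\[
r(y)=K\Big(y-b^*+\frac\sigma2\sqrt{\pi/K}\Big)^+
\]
satisfy $Q\to\infty$ and $L/L^*(Q)\to\pi(4-\pi)/(4\kappa)=1.017\ldots$
\end{enumerate}
\end{theorem}

\begin{proof}
If $Q(\xi)\leq M$ and $m$ is small, Proposition~\ref{prop:super} and Lemma~\ref{lem:taylor} give
\[
L(\xi)\geq\frac{qD}{2a}m^2-\frac{qM}{4a^2\alpha^3}m^3-C'm^3,
\]
with $C'$ independent of $\xi$ and $M$. Take $m=4a\alpha^3D/(3M)$. The first two terms add up to $qDm^2/(6a)=\kappa\Gamma/M^2$, which proves~(1).

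For~(2), apply Lemma~\ref{lem:layer} with $g_n=g=2U$, as~\eqref{eq:U} allows. Then $\p(Z>z)=A(z)^2$, and~\eqref{eq:airyint} gives
\[
\E Z=\alpha,\qquad\Var Z=\frac{\alpha^2}3,\qquad\E[g(Z)]=4\int_0^\infty(A')^2=\frac{4\alpha^2}3 .
\]
Now use~\eqref{eq:product}. For $\varepsilon>0$ and $\delta=(1+\varepsilon)4a\alpha^2D/(3M)$, these strategies have $Q\leq M$ when $M$ is large. Hence $\limsup M^2L^*(M)\leq(1+\varepsilon)^2\kappa\Gamma$. Together with~(1), this gives the asymptotics of $L^*$.

For~(3), take $g_n(z)=g(z)=z$ and $\delta=\sqrt{a/K}$. Then $\E Z=\sqrt{\pi/2}$ and $\Var Z=2-\pi/2$, so the limit in~\eqref{eq:product} is $\Gamma\pi(4-\pi)/4$.
\end{proof}

\section{Sensitivity analysis and discussion}\label{sec:sens}

\subsection{The loss under a concave or affine bound}

We now compare threshold strategies with the lower bound. In the first statement, neither the threshold nor the type is assumed to be optimal.

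\begin{theorem}\label{thm:concave}
Let $0<x<b^*$.
\begin{enumerate}
\item Let $\xi_n$ be threshold strategies with continuous, nondecreasing, concave bounds $F_n:[0,\infty)\to[0,\infty)$. If $L(\xi_n)\to0$, then
\[
\liminf_{n\to\infty}\frac{L(\xi_n)}{L^*(Q(\xi_n))}\geq\frac1\kappa=1.509\ldots
\]
\item As $Kb^*+S\to\infty$ with $K,S\geq0$, we have
\[
h(x)-V_{K,S}(x)\sim\frac{q\sigma^2D}{4(Kb^*+S)^2},
\]
and the optimal threshold strategies satisfy $Q\sim D(Kb^*+S)$ and $L/L^*(Q)\to1/\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Passing to subsequences, we may assume that all the $\xi_n$ have the same type $i$. By Lemma~\ref{lem:loss}, $b_i(0)=b^*$, and so $D_i\geq D$. Let $b_n$ be the threshold of $\xi_n$. The assumptions on $F_n$ imply
\begin{equation}\label{eq:concave}
F_n(b)\min\{1,y/b\}\leq F_n(y)\leq F_n(b)\max\{1,y/b\},\qquad b>0,\ y\geq0 .
\end{equation}
Thus $Q(\xi_n)\leq CF_n(b^*)^2$, with $C$ independent of $n$. Theorem~\ref{thm:main}(1) forces $Q(\xi_n)\to\infty$, so $F_n(b^*)\to\infty$.

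We claim that $b_n\to b^*$. Suppose that $b_n\geq y_1>b^*$ along a subsequence. Then $X$ is uncontrolled until it leaves $(0,y_1)$. The first term in~\eqref{eq:loss} stays away from zero, a contradiction.

Suppose instead that $b_n\leq y_1$ along a subsequence, where $x<y_1<y_2<b^*$. Let $T$ be the exit time from $(0,y_2)$. By~\eqref{eq:loss},
\[
\varepsilon_n:=\E_x\left[\int_0^T\e^{-qt}\ell_t\diff t\right]\leq\frac{L(\xi_n)}{h'(y_2)-1}\longrightarrow0 .
\]
Choose a continuous $k\not\equiv0$ with $0\leq k\leq\ind_{[y_1,y_2]}$. Let $f$ solve $(\cA-q)f=-k$ on $[0,y_2]$, with $f(0)=f(y_2)=0$. Since $k(X_t)\leq\ell_t/F_n(y_1)$, It\^o's formula gives
\[
0<f(x)=\E_x\left[\int_0^T\e^{-qt}\big(k(X_t)+\ell_tf'(X_t)\big)\diff t\right]\leq\Big(\frac1{F_n(y_1)}+\|f'\|_\infty\Big)\varepsilon_n .
\]
The right-hand side tends to zero by~\eqref{eq:concave}. This contradiction proves the claim.

Set $\delta_n=a/F_n(b_n)$ and $g_n(z)=F_n(b_n+\delta_nz)/F_n(b_n)$. By~\eqref{eq:concave}, $\delta_n\sim a/F_n(b^*)$ and $1\leq g_n(z)\leq1+\delta_nz/b_n$. So Lemma~\ref{lem:layer} applies with $g\equiv1$, for which $Z$ is a standard exponential variable:
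\begin{equation}\label{eq:threshold}
Q(\xi_n)\sim D_iF_n(b^*),\qquad L(\xi_n)\sim\frac{qaD_i}{2F_n(b^*)^2}\left(1+\Big(1+\frac{b_n-b^*}{\delta_n}\Big)^2\right).
\end{equation}
Hence $\liminf L(\xi_n)Q(\xi_n)^2\geq qaD_i^3/2\geq\Gamma$, and (1) follows from Theorem~\ref{thm:main}.

(2) Let $F_n(y)=K_ny+S_n$, with $F_n(b^*)\to\infty$. For the type $i^*$ and the threshold $b^*-a/F_n(b^*)$, Lemma~\ref{lem:layer} again gives~\eqref{eq:threshold}, so the loss is asymptotic to $qaD/(2F_n(b^*)^2)$. The optimal threshold strategies lose no more. They therefore satisfy~\eqref{eq:threshold} as well, necessarily with $D_i=D$ for large $n$ and with the last factor tending to one.
\end{proof}

To first order, a concave bound matters only through its value at $b^*$. This supports the view of \cite{MFRS} that little is lost by restricting concave bounds to affine ones. It also shows that, in this limit, the slope $K$ gives no advantage over a constant bound. The gain in Theorem~\ref{thm:main} comes from removing the jump of the dividend rate at the threshold.

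\begin{remark}\label{rem:moments}
The gap is not specific to second moments. For $1<p<\infty$, let $Q_p$ be defined like $Q$, with $\ell^p$ in place of $\ell^2$. By~\eqref{eq:density}, $Q_p(\xi_n)\sim D_i(a/\delta_n)^{p-1}\E[g(Z)^{p-1}]$. With the best threshold, $LQ_p^{2/(p-1)}$ is then asymptotically proportional to $\E[g(Z)^{p-1}]^{2/(p-1)}\Var Z$. This equals one for concave bounds. For $g(z)=\min\{z/\varepsilon,1\}$, we have $\Var Z=1+O(\varepsilon^2)$ and $\E[g(Z)^{p-1}]=1-(\frac12-\frac1{p+1})\varepsilon+O(\varepsilon^2)$, so it is less than one for small $\varepsilon$. We do not determine the best constant when $p\neq2$.
\end{remark}

\subsection{The border between bailout and ruin}\label{sec:curve}

The results of this subsection do not involve the initial surplus. We will identify the border with a level curve of the mean of a reflected Ornstein-Uhlenbeck process, so we study this mean first.

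For $\gamma\in\reals$ and $K\geq0$, let $\cL f=af''-(\gamma+Ky)f'$. Consider the diffusion with generator $\cL$, started and reflected at zero. Let $Y$ be its position at an independent exponential time of parameter $q$, and put
\[
m(\gamma,K)=\E[Y].
\]
The variable $Y$ has a positive density on $(0,\infty)$. By pathwise continuity and domination, $m$ is continuous on $\reals\times[0,\infty)$. If $f\in C^2$, $f'(0)=0$, and $f'$ and $\cL f$ grow at most polynomially, It\^o's formula gives
\begin{equation}\label{eq:dynkin}
qf(0)=\E[(q-\cL)f(Y)].
\end{equation}

Let $u$ be the bounded solution of
\begin{equation}\label{eq:u}
(\cL-q-K)u=-1\quad\text{on }[0,\infty),\qquad u(0)=0 ,
\end{equation}
which is unique by the Feynman-Kac formula. The function $w(y)=au'(0)/q+\int_0^yu$ satisfies $(q-\cL)w=y$ and $w'(0)=0$. By~\eqref{eq:dynkin},
\begin{equation}\label{eq:m}
m(\gamma,K)=qw(0)=au'(0).
\end{equation}
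Write $u=(1-N)/(q+K)$. If $K=0$, then $Y$ is exponential, $N(y)=\e^{-qmy/a}$ and $\gamma=a/m-qm$. If $K>0$, then $N(y)=I_1(\gamma+Ky)/I_1(\gamma)$, where the integrals $I_j$ are defined in Appendix~\ref{app}, and so $m=aI_2(\gamma)/((q+K)I_1(\gamma))$. In both cases, $u$ is strictly increasing and strictly concave, and
\begin{equation}\label{eq:N}
N(y)=\exp\left(-\int_0^yR(\gamma+Kz,K)\diff z\right),\qquad R(\gamma,K):=\frac{q+K}a\,m(\gamma,K).
\end{equation}

\begin{proposition}\label{prop:level}
Let $\bar m>0$. For each $K\geq0$, there is a unique $\gamma(K)$ such that $m(\gamma(K),K)=\bar m$. The function $\gamma(\cdot)$ is continuous on $[0,\infty)$. It is smooth on $(0,\infty)$, where
\[
\bar m<-\gamma'<2\bar m\qquad\text{and}\qquad\gamma''>0 .
\]
Moreover, $-\gamma'(0+)=\bar m\big(1+\frac a{a+q\bar m^2}\big)$ and $-\gamma'(\infty)=\bar m$.
\end{proposition}

\begin{proof}
\emph{Step 1: derivatives of $m$.} Let $K>0$. Dots denote derivatives in the parameters along a line with direction $(\dot\gamma,\dot K)$. Put $j(y)=\dot\gamma+\dot Ky$. Differentiating the equation for $w$ gives $(q-\cL)\dot w=-ju$ and $(q-\cL)\ddot w=-2j\dot u$. The functions $\dot w'=\dot u$ and $\ddot w'=\ddot u$ vanish at zero and are bounded (see Appendix~\ref{app}). So~\eqref{eq:dynkin} yields
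\begin{equation}\label{eq:dots}
\dot m=-\E[j(Y)u(Y)],\qquad\ddot m=-2\,\E[j(Y)\dot u(Y)].
\end{equation}
In particular, $\partial_\gamma m=-\E[u(Y)]<0$ and $\partial_Km=-\E[Yu(Y)]$. It follows that
\begin{equation}\label{eq:R}
\partial_\gamma R<0,\qquad a\,\partial_KR=\E[Y]-(q+K)\E[Yu(Y)]=\E[YN(Y)]>0 .
\end{equation}
Comparison with the process without reflection, and with the case $K=0$, gives
\begin{equation}\label{eq:compare}
-\gamma/(q+K)\leq m(\gamma,K)\leq m(\gamma,0).
\end{equation}
Thus, for each $K\geq0$, the function $m(\cdot,K)$ decreases strictly from $\infty$ to $0$. This gives the existence, uniqueness and continuity of $\gamma(K)$. By the implicit function theorem, it is smooth for $K>0$, with
\begin{equation}\label{eq:y0}
-\gamma'(K)=y_0:=\frac{\E[Yu(Y)]}{\E[u(Y)]}.
\end{equation}

\emph{Step 2: bounds on the slope.} Since $u$ is strictly increasing, $y_0>\E[Y]=\bar m$. Since $u(y)/y$ is decreasing, Chebyshev's association inequality for the size-biased law of $Y$ gives $y_0\leq\E[Y^2]/\bar m$. Apply~\eqref{eq:dynkin} to $f(y)=y^2$, and then use~\eqref{eq:rec} and~\eqref{eq:turan}:
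\[
\E[Y^2]=\frac{2(a-\gamma\bar m)}{q+2K}=2\bar m\,\frac{aI_3}{(q+2K)I_2}<2\bar m\,\frac{aI_2}{(q+K)I_1}=2\bar m^2 .
\]
Hence $y_0<2\bar m$.

\emph{Step 3: convexity.} Fix a point of the level curve with $K>0$. Take the tangent direction $(\dot\gamma,\dot K)=(-y_0,1)$, so that $j(y)=y-y_0$ and $\E[j(Y)u(Y)]=0$. Define
\[
r=\dot u(y_0)/u(y_0),\qquad\chi=\dot u-ru .
\]
Differentiating $m(\gamma(K),K)=\bar m$ twice and using~\eqref{eq:dots}, we find
\[
\gamma''(K)\,\E[u(Y)]=\ddot m=-2\,\E[(Y-y_0)\chi(Y)].
\]
It is therefore enough to prove that $\chi>0$ on $(0,y_0)$ and $\chi<0$ on $(y_0,\infty)$. Note that $\chi(0)=\chi(y_0)=0$.

By~\eqref{eq:N} and~\eqref{eq:R},
\[
-\frac{\dot N(y_0)}{N(y_0)}=\int_0^{y_0}\big((z-y_0)\,\partial_\gamma R+\partial_KR\big)(\gamma+Kz,K)\,\diff z>0 .
\]
Consequently,
\[
\varepsilon:=r+\frac1{q+K}=-\frac{\dot N(y_0)}{1-N(y_0)}>0 .
\]
Differentiating~\eqref{eq:u} in the parameters shows that
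\[
(\cL-q-K)\chi=k,\qquad\text{where}\quad k=ju'+u+r .
\]
As $N$, $\dot N$ and $yN'$ vanish at infinity, $k(\infty)=\varepsilon>0$ and $\chi(\infty)=-\varepsilon/(q+K)<0$. Moreover,
\[
k'=2u'+ju''=-u''\,\Big(\frac{2I_2}{I_3}(\gamma+Ky)-y+y_0\Big).
\]
The last factor is positive at $y=0$. By~\eqref{eq:turan}, its derivative is
\[
2\Big(\frac{I_2I_4}{I_3^2}-1\Big)-1<\frac{2K}{q+2K}-1<0 .
\]
So $k$ first increases strictly, then possibly decreases, and it has a positive limit. Hence there is $y_1\geq0$ such that $k<0$ on $(0,y_1)$ and $k>0$ on $(y_1,\infty)$.

Let $z>0$ be any zero of $\chi$. If $z\leq y_1$, the maximum principle gives $\chi>0$ on $(0,z)$. If $z>y_1$, it gives $\chi<0$ on $(z,\infty)$, because $\chi(\infty)<0$. In both cases, Hopf's lemma gives $\chi'(z)<0$. Since every positive zero is a strict downcrossing, $y_0$ is the only one, and $\chi$ has the required signs.

\emph{Step 4: limiting slopes.} By~\eqref{eq:N} and dominated convergence, the ratio in~\eqref{eq:y0} is continuous at $K=0$. There $Y$ is exponential with mean $\bar m$, and $u(y)$ is proportional to $1-\e^{-q\bar my/a}$. This gives the stated value of $\gamma'(0+)$. Finally, $\gamma'$ is increasing and less than $-\bar m$, while $\gamma(K)\geq-(q+K)\bar m$ by~\eqref{eq:compare}. So $\gamma'(\infty)=-\bar m$.
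\end{proof}

We return to the affine problem. Let $\bar h$ solve $(\cA-q)\bar h=0$ with $\bar h(0)=-P$ and $\bar h'(0)=\beta$. Assume that
\begin{equation}\label{H}
\beta>\theta P\qquad\text{and}\qquad\inf_{y\geq0}\bar h'(y)<1 .
\end{equation}
Remark~\ref{rem:H} shows that there is no border otherwise. Define
\[
\bar b=\inf\{y\geq0:\bar h'(y)=1\},\qquad\bar m=\mu/q-\bar h(\bar b)=-(a/q)\,\bar h''(\bar b)\geq0 .
\]
Neither number depends on $K$ or $S$. We have $\bar h=\phi_{\bar m}(\cdot-\bar b)$. Since $\phi_0'\geq1$, condition~\eqref{H} implies $\bar m>0$.

\begin{theorem}\label{thm:curve}
Assume~\eqref{H}, and let $\Sigma(K)=\mu+\gamma(K)-\bar bK$, with $\gamma(\cdot)$ as in Proposition~\ref{prop:level}. Then $\Sigma(0)=\mu+a/\bar m-q\bar m>0$, and the following hold.
\begin{enumerate}
\item Bailouts are optimal, that is $V_{K,S}=V_c$, if and only if $S\geq\Sigma(K)$. We have $V_d=V_c$ if and only if $S=\Sigma(K)$. At all points of this curve, the optimal threshold is $\bar b$ and $V_{K,S}=\bar h$ on $[0,\bar b]$.
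\item For $K>0$, we have $\Sigma''(K)>0$ and $\bar b+\bar m<-\Sigma'(K)<\bar b+2\bar m$. In particular, the bailout region is convex and the curve contains no line segment.
\item The ratio of any two slopes of the curve is less than $2$. No smaller constant works for all parameters, even for $P=0$ and for points with $K,S>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\theta\bar h(y)+\bar h'(y)=(\beta-\theta P)\e^{\rho y}>0$. At $y=\bar b$, this says that $\bar m<\mu/q+1/\theta$. The latter number is the zero of the decreasing function $m\mapsto\mu+a/m-qm$ on $(0,\infty)$, so $\Sigma(0)>0$. The inequalities in~(2) follow from Proposition~\ref{prop:level}.

To prove~(1), fix $(K,S)$ and let $u$ solve~\eqref{eq:u} with $\gamma=K\bar b+S-\mu$. Suppose that $V_c(0)=-P$. By uniqueness for the initial value problem for~\eqref{HJB}, $V_c=\bar h$ on $[0,\bar b]$. Beyond $\bar b$ we have $0\leq V_c'\leq1$. Differentiating~\eqref{HJB} then shows that $(1-V_c'(\bar b+\cdot))/q$ is a bounded solution of~\eqref{eq:u}, so it equals $u$. By~\eqref{eq:m},
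\[
m(\gamma,K)=-(a/q)V_c''(\bar b)=\bar m,
\]
which means that $S=\Sigma(K)$.

Conversely, suppose that $S=\Sigma(K)$. Define $f=\bar h$ on $[0,\bar b]$, and
\[
f(\bar b+y)=\bar h(\bar b)+y-q\int_0^yu,\qquad y\geq0 .
\]
As $au'(0)=\bar m$, the function $f$ is $C^2$. The left-hand side of~\eqref{HJB} vanishes on $[0,\bar b]$, and by~\eqref{eq:u} its derivative vanishes beyond $\bar b$. So $f$ solves~\eqref{HJB}, with $f(0)=-P$, $f'(0)=\beta$ and $0<f'\leq\beta$. It\^o's formula, as in Proposition~\ref{prop:super}, gives $J\leq f$ for all strategies with $\ell_t\leq KX_t+S$. Equality holds for the threshold strategies of both types at level $\bar b$. Hence $V_d=V_c=V_{K,S}=f$.

Thus $V_c(0)+P$ vanishes exactly on the graph of $\Sigma$. It is nondecreasing along each ray from the origin in the quadrant, because the set of admissible strategies grows. Each such ray crosses the graph exactly once. Now (1) follows from Theorem~\ref{thm:known}.

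The bound in~(3) follows from~(2). For its sharpness, take $P=0$, $a=1$, $\mu>q$ and $\beta=\phi_1'(-b_d(1))$. Then $\bar h=\phi_1(\cdot-b_d(1))$, so~\eqref{H} holds, with $\bar m=1$ and $\bar b=b_d(1)$. By~\eqref{eq:phi}, $\phi_1''(-t)\leq-q\e^{\mu t}$ for $t\geq0$. Therefore
\[
0=\phi_1(-\bar b)\leq\frac\mu q-\frac q{\mu^2}\big(\e^{\mu\bar b}-1-\mu\bar b\big),
\]
which forces $\bar b\to0$ as $\mu\to\infty$. The function $\gamma(\cdot)$ does not depend on $\mu$. So, for fixed $0<K_1<K_2$, both $\Sigma(K_1)$ and $\Sigma(K_2)$ are positive for large $\mu$, and
\[
\Sigma'(K_1)/\Sigma'(K_2)\longrightarrow\gamma'(K_1)/\gamma'(K_2).
\]
As $K_1\downarrow0$ and $K_2\to\infty$, this ratio tends to $1+1/(1+q)$, by Proposition~\ref{prop:level}. It remains to take $q$ small.
\end{proof}

\begin{remark}\label{rem:H}
If $\beta\leq\theta P$, bailouts are optimal for all $(K,S)$, since reflection without dividends gives $V_c(0)\geq-\beta/\theta\geq-P$. If $\bar h'\geq1$ on $[0,\infty)$, they are never optimal. Indeed, $V_c-\bar h=(V_c(0)+P)\psi_c/\psi_c(0)$ up to the threshold $b$ of $V_c$. There $V_c'(b)=1$ and, as in the proof above, $V_c''(b)=-(q/a)\,m(Kb+S-\mu,K)<0$. Since $\psi_c$ is increasing and convex on $[0,\infty)$, the inequality $V_c(0)\geq-P$ would give $\bar h'(b)\leq1$ and $\bar h''(b)<0$, which is impossible.
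\end{remark}

Theorem~\ref{thm:curve} explains Figure~5 of \cite{MFRS}. Their parameters are $\mu=0.5$, $\sigma^2=1$, $q=0.4$, $P=0$ and $\beta=1.6633$, which give $\bar b\approx0.87$ and $\bar m\approx0.18$. The curve in that figure is thus strictly convex, but its slope stays between about $-1.24$ and $-1.05$.

\appendix
\numberwithin{equation}{section}

\section{Special functions}\label{app}

\subsection{The Airy function}

The function $A$ solves $A''=(z-\alpha)A$, with $A(0)=1$ and $A'(0)=0$. It is classical that $A>0$ and $A'<0$ on $(0,\infty)$, and that both decay faster than any exponential. This gives $U>0$ on $(0,\infty)$ and the two equalities in~\eqref{eq:U}.

Next, $U''=2UU'-1$ and $(A^2U'')'=2A^2(U')^2\geq0$. Suppose that $U''(z_0)\geq0$ for some $z_0$. Then $U'(z_0)>0$ and $U''\geq0$ on $[z_0,\infty)$, so $U$ grows at least linearly. The Riccati equation then gives $U'\geq U^2/2$ for large $z$. So $U$ blows up at a finite point, which is false. Hence $U$ is concave. Being nonnegative, it satisfies $0\leq U'\leq U'(0)=\alpha$.

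The function $(z-\alpha)A^2-(A')^2$ is a primitive of $A^2$, so $\int_0^\infty A^2=\alpha$. Let $T=\int_0^\infty(A')^2$. Integration by parts gives $\int_0^\infty(z-\alpha)A^2=\int_0^\infty AA''=-T$. Integrating by parts with the primitive above gives $\int_0^\infty zA^2=2T$. Thus $3T=\alpha^2$, and
\begin{equation}\label{eq:airyint}
\int_0^\infty A^2=\alpha,\qquad\int_0^\infty zA^2=\frac{2\alpha^2}3,\qquad\int_0^\infty(A')^2=\frac{\alpha^2}3 .
\end{equation}

\subsection{Parabolic cylinder integrals}

For $K>0$, $\gamma\in\reals$ and $n\geq1$, let
\[
I_n(\gamma)=\int_0^\infty t^{q/K+n-1}\exp\left(-\frac{\gamma t+at^2/2}K\right)\diff t .
\]
Then $\frac{\diff}{\diff y}I_n(\gamma+Ky)=-I_{n+1}(\gamma+Ky)$. Integration by parts gives
\begin{equation}\label{eq:rec}
(q+nK)I_n=\gamma I_{n+1}+aI_{n+2}.
\end{equation}
By the Cauchy-Schwarz inequality, $(q+nK)I_n/I_{n+1}=\gamma+aI_{n+2}/I_{n+1}$ is strictly increasing in $n$. This is the Tur\'an inequality \citep[Proposition~3.3]{Koch}
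\begin{equation}\label{eq:turan}
\frac{I_nI_{n+2}}{I_{n+1}^2}<\frac{q+(n+1)K}{q+nK}.
\end{equation}

By~\eqref{eq:rec} with $n=1$, the function $N(y)=I_1(\gamma+Ky)/I_1(\gamma)$ solves $(\cL-q-K)N=0$. It is the Laplace transform of a probability density that depends smoothly on $(\gamma,K)$, and whose derivatives in these parameters are integrable, locally uniformly in $(\gamma,K)$. So $N$ and its derivatives in the parameters are bounded on $[0,\infty)$ and vanish at infinity. Finally, $yN'(y)\to0$ by dominated convergence.

\end{document}
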